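# Statistical Multiplexing Gains for Every Slice via Norm Constrained Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zheng, Caballero, de Veciana, Baek and Banchs characterized the mean Bit Transmission Delay (BTD) under Share Constrained Proportionally Fair (SCPF) network slicing. For Poisson traffic under heavy load, they showed that SCPF is no worse than static slicing in a weighted average over slices. An individual slice, however, can lose a factor of order $\sqrt B$ in a network of $B$ base stations. We obtain a guarantee for every slice by changing the weights: a slice divides its share by the Euclidean norm of its rate-adjusted load vector, instead of by its number of users. We call this Norm Constrained Slicing (NCS). In every network state, NCS is Pareto optimal for the slices' BTDs and gives no slice a larger BTD than static slicing. Each slice's mean gain is therefore at least one at all loads, for any traffic that has finite moments and does not react to the allocations. Among weighted schemes in which each slice sees only its own users, NCS is the only one that is always Pareto optimal and never worse than optimized static slicing. We also characterize the mean BTDs achievable by arbitrary policies through one linear matrix inequality. For Poisson traffic with equal peak rates within each slice, NCS is within a factor $1.84$ of the Pareto boundary of this region at all loads. In the same setting its efficiency loss is at most $1+1/m+O(m^{-2})$, where $m$ is the smallest expected norm of a slice's vector of user counts. No policy that protects all slices in every state has a better worst-case first-order term. These bounds extend to peak rates of bounded ratio.

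## I. Introduction

A tenant of a shared wireless network can always ask for *static slicing* (SS), in which it owns a fixed fraction of each base station. This wastes resources when loads are random and unevenly spread. To be attractive, a dynamic scheme should recover that waste and leave no tenant worse off. It should also be simple enough to rerun whenever a user arrives, moves or leaves.

Zheng et al. [1] studied a particularly simple scheme, SCPF. Each slice splits its share equally among its users, and base stations serve users in proportion to these weights. Their main result [1, Theorem 1 and Corollaries 1–3] gives the mean BTD, i.e., the mean reciprocal rate, under SCPF, SS and General Processor Sharing (GPS) for Poisson traffic. From it they deduce that a normalized, share weighted gain of SCPF is at least one in the heavy load limit. For a given slice, they obtain a gain over SS at light load or under conditions on the spatial loads.

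Some such condition is needed, since SCPF can increase a slice's mean BTD by a factor of order $\sqrt B$ (Section III-B). We show that the cause is the norm used to enforce the share. SCPF fixes the *sum* of a slice's weights across base stations. Fixing their *Euclidean norm* protects every slice in every state, and still requires only one network-wide number per slice.

*Related work.* Per-slice protection has been obtained in several ways. Caballero et al. [2] let slices choose their weights strategically. They show that every Nash equilibrium is at least as good as SS for each slice, and they bound the price of anarchy for logarithmic utilities. There a slice must observe and respond to the other slices' weights. Zheng et al. [3] add guaranteed shares at individual base stations to this game. Datar et al. [4] use Fisher market equilibria, found by a convex program or by iterated bidding. Such equilibria are both Pareto optimal and protective, so the existence of allocations with these two properties is not new.

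The closest work to ours is Share Constrained Slicing, due to Zheng and de Veciana [5]. It keeps the sum constraint and treats $\alpha$-fair utilities [6]. They prove protection for $\alpha=1$. For other values, including the BTD case $\alpha=2$, they bound a slice's loss in terms of shadow prices [5, Theorems 2 and 3]. To our knowledge, no earlier rule achieves both protection and Pareto optimality for the BTD using only each slice's own state. Nor do we know of a comparison with the best possible policy under stochastic loads.

Several of our ingredients come from elsewhere. Square-root allocation is the classical way to minimize a sum of delays [7]. Normalizing demands by a norm underlies Dominant Resource Fairness and its generalizations for Leontief utilities [8], [9]. Euclidean budgets appear in quadratic voting [10], and normalized power means of additive utilities are studied in [11]. Our Theorem 3 follows the achievable region approach [12], with a Perron–Frobenius argument familiar from power control [13]. The finite load analysis uses the self-bounding inequality of Boucheron, Lugosi and Massart [14].

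*Contributions of this paper.* First, we give an exact expression for the BTD under NCS. It shows that every slice has gain at least one over SS, without Poisson, independence, homogeneity or heavy load assumptions. In fact each slice gets at least the square root of the gain that GPS would give it (Theorem 1 and Corollary 1).

Second, we prove that NCS is the only weighted scheme based on each slice's own state that is Pareto optimal and protective in every state (Theorem 2).

Third, we determine which mean BTD targets can be met by any policy (Theorem 3). For Poisson traffic with peak rates of bounded ratio, we show that NCS meets all such targets up to a factor that is bounded independently of the loads and the network size, and that tends to one as loads grow (Theorem 4). Among policies that protect every slice in every state, its worst-case efficiency loss is optimal to first order (Theorem 5).

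## II. System Model

### A. Slices, Base Stations and Traffic

We use the model of [1], with more general traffic. A set $\mathcal V$ of $V\ge2$ slices shares a set $\mathcal B$ of $B$ base stations. Slice $v$ has share $s^v>0$, and $\sum_v s^v=1$.

A *state* is a finite list of users. Each user $u$ has a slice, a base station and a peak rate $c_u$ in a fixed nonempty set $\mathcal C\subset(0,\infty)$. We write $\mathcal U^v$, $\mathcal U_b$ and $\mathcal U^v_b$ for the users on slice $v$, at base station $b$, and both. Let $n^v=|\mathcal U^v|$ and $n^v_b=|\mathcal U^v_b|$. A slice is *active* if $n^v>0$.

An *allocation* gives user $u$ a fraction $f_u\ge0$ of its base station, with $\sum_{u\in\mathcal U_b}f_u\le1$. The user's rate is $r_u=f_uc_u$ and its BTD is $1/r_u$. The total BTD of slice $v$ is
$$D_v\triangleq\sum_{u\in\mathcal U^v}\frac1{r_u}.$$

By *traffic* we mean a random state, such as a stationary snapshot of a mobile population. As in [1], its law does not depend on the allocations. Throughout we require only that $\rho^v\triangleq\mathbb E[n^v]\in(0,\infty)$ and $\mathbb E[n^v\sum_{u\in\mathcal U^v}1/c_u]<\infty$. The mean BTD of a typical user on slice $v$ is the Palm expectation
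$$\mathbb E^v\left[\frac1{R^v}\right]=\frac{\mathbb E[D_v]}{\rho^v}.$$
A *policy* is any way of choosing the allocation. It may use the whole state, the traffic law, the past and randomization.

We call the traffic *Poisson* if the $n^v_b$ are independent Poisson variables with means $\rho^v_b$, and the peak rates of users in $\mathcal U^v_b$ are independent copies of a variable $C^v_b$. This is the stationary law in [1]. For such traffic we use the following notation:

- Relative loads: $\tilde\rho^v_b=\rho^v_b/\rho^v$.
- Mean reciprocal capacities: $\delta^v_b=\mathbb E[1/C^v_b]$, with $\|\boldsymbol z\|^2_{\boldsymbol\Delta^v}=\sum_b\delta^v_bz_b^2$.
- Rate-adjusted relative loads: $x^v_b=\tilde\rho^v_b\,\mathbb E[(C^v_b)^{-1/2}]$.

Vectors and matrices are in bold, $\boldsymbol e_b$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm. The angle between two vectors is $\theta(\cdot,\cdot)$, and we set $\cos\theta=0$ if either vector is zero.

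### B. Resource Sharing Schemes

Let $\sigma_b=\sum_v s^v\mathbf 1_{\{n^v_b>0\}}$ be the total share present at base station $b$.

**Definition 1.** *Benchmarks* [1]*: A user $u\in\mathcal U^v_b$ receives $f_u=s^v/n^v_b$ under SS and $f_u=s^v/(\sigma_bn^v_b)$ under GPS. Under SCPF it has weight $s^v/n^v$, and each base station is divided in proportion to the weights.*

Put $\xi_u=c_u^{-1/2}$, and define the *rate-adjusted load* $\boldsymbol X^v$ of slice $v$ by
$$X^v_b=\sum_{u\in\mathcal U^v_b}\xi_u .$$
With unit peak rates this is the vector of user counts.

**Definition 2.** *Norm Constrained Slicing (NCS): A user $u\in\mathcal U^v$ has weight*
$$w_u=\frac{s^v\,\xi_u}{\|\boldsymbol X^v\|},\tag{1}$$
*and each base station is divided in proportion to the weights.*

NCS uses the peak rates, so it is fair to let the benchmarks do so too. Let SS\* and GPS\* give each slice the same fraction of each base station as SS and GPS, but divide it among the slice's users in proportion to $\xi_u$. By Cauchy–Schwarz this division minimizes $D_v$, and
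$$D_v^{SS*}=\frac{\|\boldsymbol X^v\|^2}{s^v}\le D_v^{SS},\qquad D_v^{GPS*}=\frac1{s^v}\sum_b\sigma_b(X^v_b)^2\le D_v^{GPS}.\tag{2}$$
Both inequalities are equalities when peak rates are equal.

**Definition 3.** *An allocation is* protective *if $D_v\le D_v^{SS*}$ for all $v$. It is* efficient *(Pareto optimal) if no allocation in the same state decreases some $D_v$ without increasing another.*

Table I compares the schemes for two slices with equal shares and unit peak rates. Slice 1 has four users at $b_1$ and three at $b_2$. Slice 2 has one user, at $b_1$. Under SCPF, Slice 1 does worse than under SS. Under NCS both slices improve by 10%.

TABLE I: Total BTD of each slice

| | SS | GPS | SCPF | NCS |
|---|---|---|---|---|
| Slice 1 | 50 | 41 | 53 | 45 |
| Slice 2 | 2 | 2 | 11/7 | 9/5 |

## III. Performance Evaluation

### A. BTD Performance of NCS

Our main result holds state by state, so it needs no traffic model.

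**Theorem 1.** *In every state the NCS allocation is efficient, and each slice $v$ has total BTD*
$$D_v^{NCS}=D_v^{SS*}\sum_{v'\in\mathcal V}s^{v'}\cos\theta(\boldsymbol X^v,\boldsymbol X^{v'}).\tag{3}$$
*Moreover,*
$$D_v^{NCS}\le\sqrt{D_v^{SS*}D_v^{GPS*}}\le D_v^{SS*}.\tag{4}$$
*In particular, NCS is protective.*

The proof is in the appendix. By Eq. (3), an active slice strictly gains unless all the other slices are active with loads parallel to its own.

### B. Gains over the Benchmarks

As in [1], define the gain of slice $v$ as the ratio of mean BTDs, $G_v^{SS}\triangleq\mathbb E[D_v^{SS}]/\mathbb E[D_v^{NCS}]$. Define $G_v^{GPS}$ likewise.

**Corollary 1.** *For any traffic and every slice $v$,*
$$G_v^{SS}\ \ge\ \sqrt{\frac{\mathbb E[D_v^{SS}]}{\mathbb E[D_v^{GPS}]}}\ \ge\ 1.\tag{5}$$
*For Poisson traffic with fixed relative loads and peak rate distributions, as all $\rho^{v'}\to\infty$ the gain converges to*
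$$G_v^{SS,H}=\frac{\|\tilde{\boldsymbol\rho}^v\|^2_{\boldsymbol\Delta^v}}{\|\boldsymbol x^v\|^2}\times\frac1{\sum_{v'}s^{v'}\cos\theta(\boldsymbol x^v,\boldsymbol x^{v'})}.\tag{6}$$
*If all relative loads are positive, $G_v^{GPS}$ has the same limit.*

Both factors in Eq. (6) are at least one. The first comes from adapting to the peak rates, and the second from multiplexing across slices. For SCPF, the heavy load gain found in [1, Corollary 1] is
$$\frac{\sum_b\delta^v_b(\tilde\rho^v_b)^2}{\sum_b\delta^v_b\tilde\rho^v_b\tilde g_b},\qquad\text{where }\tilde g_b=\sum_{v'}s^{v'}\tilde\rho^{v'}_b.\tag{7}$$
Two examples show that the difference between (6) and (7) can be large.

*A slice that loses under SCPF.* Take unit peak rates. Let $\tilde{\boldsymbol\rho}^1$ be proportional to $(1+\sqrt B,1,\dots,1)$, and place all other slices at the first base station. Then $\tilde\rho^1_1/\|\tilde{\boldsymbol\rho}^1\|^2=(1+\sqrt B)/2$, so the SCPF gain (7) of Slice 1 is
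$$\Big(s^1+(1-s^1)\frac{1+\sqrt B}2\Big)^{-1}.$$
With 57 sectors and four equal shares, the network size simulated in [1], this is about $0.29$. Under NCS, Slice 1 has gain about $1.23$ and each other slice about $1.07$.

*A gain that SCPF misses.* Take $V=B$ slices with equal shares and uniform relative loads. Let slice $v$ have peak rate $\epsilon$ at base station $v$ and peak rate 1 elsewhere. The SCPF gain (7) is 1 for every slice. As $\epsilon\to0$ the vectors $\boldsymbol x^v$ become orthogonal, so the NCS gain (6) tends to $V$ for every slice.

NCS is also optimal for a network-wide measure of gain.

**Corollary 2.** *In every state, NCS minimizes $\sum_{v\text{ active}}s^vD_v/D_v^{SS*}$ over all allocations. That is, it maximizes the share weighted harmonic mean of the active slices' gains over SS\*.*

This measure normalizes each slice by its static performance. It differs from the overall gain in [1], which normalizes by load, share and mean reciprocal capacity.

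Eq. (5) also bears on the traffic shaping game of [1], in which each slice maximizes its carried load subject to a mean BTD target. An admission policy that meets the target under SS also meets it under NCS, whatever the other slices admit. So at any equilibrium of this game under NCS, each slice carries at least its optimal SS load. The corresponding result for SCPF [1, Corollary 4] assumes homogeneous base stations, heavy load, saturation, and that uniform loads are attainable.

### C. Uniqueness of NCS

Call a policy *uncoupled* if each slice assigns positive weights to its users as a function of its own users' locations and peak rates, and base stations are divided in proportion to the weights. The functions are arbitrary. They may differ across slices and depend on the shares. GPS, SCPF and NCS are all uncoupled.

**Theorem 2.** *If an uncoupled policy is efficient and protective in every state, then it makes the NCS allocation in every state.*

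The theorem holds for any set $\mathcal C$ of peak rates, including a single rate. It also explains why we do not claim that every slice gains over GPS at finite loads. In the network of Table I, an uncoupled efficient policy that was never worse than GPS for any slice would have to be NCS. But NCS is worse than GPS for Slice 1.

The construction extends to other fairness criteria, with the norm matched to the criterion.

**Proposition 1.** *Fix $\alpha>1$ and let slice $v$ have cost $\sum_{u\in\mathcal U^v}r_u^{1-\alpha}$. Use the weights (1) with $\xi_u=c_u^{(1-\alpha)/\alpha}$ and with the $\ell_\alpha$ norm. In every state the resulting allocation is Pareto optimal for these costs, and no slice has a larger cost than under the best use of its static slice.*

At $\alpha=1$ these weights are those of SCPF. This agrees with the protection result for logarithmic utilities in [5].

## IV. Share Dimensioning under NCS

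Efficiency in each state does not imply efficiency of the means, because slices may benefit from trading resources across states. We first find what an unrestricted policy can achieve, and then compare NCS with it.

### A. Achievable Mean BTDs

For a positive vector $\boldsymbol a=(a_v:v\in\mathcal V)$, let $\mathrm{SQ}(\boldsymbol a)$ be the square-root allocation that gives weight $a_v\xi_u$ to each $u\in\mathcal U^v$. Define the $V\times V$ matrix $\boldsymbol K$ by $K_{vv'}=\mathbb E\langle\boldsymbol X^v,\boldsymbol X^{v'}\rangle$. Below, $\preceq$ is the positive semidefinite order.

**Theorem 3.** *For any traffic, there is a policy meeting the mean BTD targets $(d_v:v\in\mathcal V)$ if and only if*
$$\boldsymbol K\preceq\mathrm{diag}(\rho^vd_v:v\in\mathcal V).\tag{8}$$
*In that case $\mathrm{SQ}(\boldsymbol a)$ meets them for some fixed positive $\boldsymbol a$. For each such $\boldsymbol a$, the mean BTDs under $\mathrm{SQ}(\boldsymbol a)$ are*
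$$d_v(\boldsymbol a)=\frac{(\boldsymbol K\boldsymbol a)_v}{\rho^va_v},\tag{9}$$
*and the vectors (9), over all positive $\boldsymbol a$, are exactly the Pareto optimal ones. For Poisson traffic, (8) holds if and only if $d_v>\langle\tilde{\boldsymbol\rho}^v,\boldsymbol\delta^v\rangle$ for all $v$ and*
$$\sum_{v\in\mathcal V}\frac{\rho^v}{d_v-\langle\tilde{\boldsymbol\rho}^v,\boldsymbol\delta^v\rangle}\,\boldsymbol x^v(\boldsymbol x^v)^T\preceq\boldsymbol I.\tag{10}$$

In Eq. (10) each slice contributes a rank one matrix that depends only on its own traffic and target. The admissibility test in [1, Theorem 2] concerns SCPF under high loads. Eq. (10) covers all policies and is exact at all loads.

### B. Distance of NCS from the Optimum

Choosing $\boldsymbol a$ to meet given targets requires the traffic law, and a fixed $\boldsymbol a$ does not protect a slice when another slice's load surges. NCS protects slices without knowing the traffic law. We now bound what this costs.

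**Assumption 1.** *The traffic is Poisson. For some $H\ge1$ and constants $\underline c^v>0$, the peak rates on slice $v$ lie in $[\underline c^v,H^2\underline c^v]$.*

Define
$$m_v=\sqrt{\underline c^v}\;\mathbb E\|\boldsymbol X^v\|,\qquad m=\min_vm_v .$$
For $H=1$, $m_v$ is the expected norm of the slice's vector of user counts. In general,
$$Hm_v\ge\max\{\rho^v\|\tilde{\boldsymbol\rho}^v\|,\ \mathbb E\sqrt{n^v}\}.$$
So for fixed $H$, $m$ grows with the slices' overall loads, even if each base station is lightly loaded. Let
$$\kappa=\sup_{t>0}\frac{(1+t)(1-e^{-t})}t<1.3,$$
$$\Gamma=\min\Big\{\kappa\sqrt{1+H^2},\ \Big(1+\frac1m\Big)\Big(1+\frac1m+\frac{8H}{m^2}\Big)\Big\}.$$
The *efficiency loss* of a policy is the supremum of all $t$ such that some policy reduces the mean BTD of every slice by a factor of at least $t$.

**Theorem 4.** *Under Assumption 1 the following hold.*

*(i) For any shares, put $a_v=s^v\sqrt{\underline c^v}/(1+m_v)$. Then for every slice,*
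$$\Gamma^{-1}d_v(\boldsymbol a)\le\mathbb E^v\left[\frac1{R^{v,NCS}}\right]\le\Gamma\,d_v(\boldsymbol a).$$

*(ii) If some policy meets the targets $(d_v)$, then NCS with suitable shares meets the targets $(\Gamma d_v)$.*

*(iii) For any shares, the efficiency loss of NCS is at most*
$$\min\Big\{\Gamma,\ \Big(1+\frac1{2m}+\frac{9H}{2m^2}\Big)^2\Big\}.$$

For $H=1$ we have $\Gamma<1.84$, whatever the loads, the shares, $B$ and $V$. For fixed $H$ and large $m$, the loss is at most $1+1/m+O(m^{-2})$. The next result shows that the term $1/m$ cannot be improved, and that the dependence on $H$ is right up to a logarithm.

**Theorem 5.** *For each $m\ge2$ there is a network satisfying Assumption 1, with $H=1$ and this value of $m$, in which every policy that is protective in every state has efficiency loss at least $1+1/m-O(m^{-2})$. For each integer $H\ge2$ there is a network satisfying Assumption 1 in which every such policy has efficiency loss at least $H/(8e\ln H)$.*

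These lower bounds allow centralized policies that know the traffic law. In particular, they apply to playing the Nash equilibrium of [2], or the market equilibrium of [4], in each state.

## V. Conclusions

When performance is measured by the BTD, enforcing shares in the Euclidean norm gives every slice a gain of at least one over static slicing, at all loads and for general traffic. This replaces the overall heavy load guarantee of [1] with a per-slice one. No other uncoupled policy is both protective and efficient in every state. For Poisson traffic with peak rates of bounded ratio, NCS also approaches the best achievable mean BTDs as loads grow.

We do not claim that the constant $1.84$ is sharp. With unit peak rates, our argument gives SCPF the smaller constant $\kappa$ (Appendix E), although without protection. The exact worst case for NCS remains open, as does its performance under traffic that reacts to the allocated rates.

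## VI. Appendix

### A. Proof of Theorem 1 and Corollaries 1 and 2

We use the classical square-root rule in the following form.

**Lemma 1.** *Fix a state and a positive vector $\boldsymbol a$, and let $\boldsymbol y=\sum_va_v\boldsymbol X^v$. Every allocation satisfies*
$$\sum_va_v^2D_v\ge\|\boldsymbol y\|^2,\tag{11}$$
*with equality if and only if it is $\mathrm{SQ}(\boldsymbol a)$. Under $\mathrm{SQ}(\boldsymbol a)$,*
$$D_v=\langle\boldsymbol X^v,\boldsymbol y\rangle/a_v.\tag{12}$$

*Proof.* Put $w_u=a_v\xi_u$ for $u\in\mathcal U^v$, so that $a_v^2/r_u=w_u^2/f_u$. We may assume all $f_u>0$, since otherwise the left side of (11) is infinite. At each nonempty base station,
$$y_b^2=\Big(\sum_{u\in\mathcal U_b}w_u\Big)^2\le\Big(\sum_{u\in\mathcal U_b}\frac{w_u^2}{f_u}\Big)\Big(\sum_{u\in\mathcal U_b}f_u\Big)\le\sum_{u\in\mathcal U_b}\frac{w_u^2}{f_u}.$$
Equality holds throughout exactly when $f_u=w_u/y_b$. Summing over $b$ gives (11). Under $\mathrm{SQ}(\boldsymbol a)$, a user $u\in\mathcal U^v_b$ has $1/r_u=\xi_uy_b/a_v$, which gives (12). □

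In a given state, NCS is $\mathrm{SQ}(\boldsymbol a)$ with $a_v=s^v/\|\boldsymbol X^v\|$ for active slices. The values for inactive slices play no role. By Lemma 1, NCS minimizes $\sum_va_v^2D_v$, so it is efficient. Since $a_v^2=s^v/D_v^{SS*}$, this also proves Corollary 2.

For active slices write $\hat{\boldsymbol X}^v=\boldsymbol X^v/\|\boldsymbol X^v\|$, so that $\boldsymbol y=\sum_{v\text{ active}}s^v\hat{\boldsymbol X}^v$. By (12),
$$D_v^{NCS}=\frac{\|\boldsymbol X^v\|}{s^v}\langle\boldsymbol X^v,\boldsymbol y\rangle,\tag{13}$$
which is Eq. (3).

Only slices present at $b$ contribute to $y_b$. Cauchy–Schwarz therefore gives
$$y_b^2\le\sigma_b\sum_{v\text{ active}}s^v(\hat X^v_b)^2,\qquad\text{hence}\qquad\sum_{b:\sigma_b>0}\frac{y_b^2}{\sigma_b}\le1 .$$
A second application gives $\langle\boldsymbol X^v,\boldsymbol y\rangle^2\le\sum_b\sigma_b(X^v_b)^2$. Substituting in (13) and using (2) proves the first inequality in (4). The second holds because $\sigma_b\le1$. This proves Theorem 1.

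By (2), (4) and Cauchy–Schwarz, $(\mathbb E D_v^{NCS})^2\le\mathbb E[D_v^{SS}]\,\mathbb E[D_v^{GPS}]$. Since $D_v^{GPS}\le D_v^{SS}$, Eq. (5) follows.

For Poisson traffic, $\mathbb E\boldsymbol X^v=\rho^v\boldsymbol x^v$ and $\mathrm{Var}(X^v_b)=\rho^v_b\delta^v_b$. Hence $\boldsymbol X^v/\rho^v\to\boldsymbol x^v$ in $L^2$, and $\|\boldsymbol X^v\|^2/(\rho^v)^2\to\|\boldsymbol x^v\|^2$ in $L^1$. The sum of cosines in (3) is bounded and converges in probability. Therefore
$$\frac{s^v\,\mathbb E[D_v^{NCS}]}{(\rho^v)^2}\to\|\boldsymbol x^v\|^2\sum_{v'}s^{v'}\cos\theta(\boldsymbol x^v,\boldsymbol x^{v'}).$$
Also $s^v\mathbb E[D_v^{SS}]=\sum_b\delta^v_b\rho^v_b(\rho^v_b+1)$, and taking the ratio gives (6). Under GPS the $b$-th term of this sum is multiplied by $1-\sum_{v'\ne v}s^{v'}e^{-\rho^{v'}_b}$, which tends to 1 if all relative loads are positive. □

### B. Proof of Theorem 2

A *configuration* $U$ is a nonempty list of users of one slice, and $\boldsymbol X(U)$ is its rate-adjusted load.

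*Step 1: efficient allocations are square-root allocations.* Consider a state in which all slices are active and some slice is present at every base station. The Gram matrix $\boldsymbol M=(\langle\boldsymbol X^v,\boldsymbol X^{v'}\rangle)$ is then nonnegative and irreducible. Let $D_v\in(0,\infty)$ be the total BTDs under the policy.

By the Perron–Frobenius theorem for $\mathrm{diag}(D_v)^{-1}\boldsymbol M$, there are $\lambda>0$ and a positive $\boldsymbol a$ with $(\boldsymbol M\boldsymbol a)_v=\lambda D_va_v$ for all $v$. Thus $\boldsymbol a^T\boldsymbol M\boldsymbol a=\lambda\sum_va_v^2D_v$, and (11) gives $\lambda\le1$. By (12), $\mathrm{SQ}(\boldsymbol a)$ has total BTDs $\lambda D_v$, so efficiency forces $\lambda=1$. Then (11) is an equality, and the policy's allocation is $\mathrm{SQ}(\boldsymbol a)$.

*Step 2: the form of the weights.* Let $F$ be a configuration with one user at each base station, all with the same peak rate. Let $\pi_b$ be the weight that Slice 1, in configuration $F$, gives to its user at $b$. Dividing all weights at $b$ by $\pi_b$, for all slices and configurations, changes no allocation. So we may assume that $\pi_b=1$ for all $b$.

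Put a slice $v\ne1$ in any configuration $U$, and all others in $F$. Compare each $u\in U$ with the Slice 1 user at the same base station. Step 1 shows that $w_u/\xi_u$ is the same for all $u\in U$. In particular, Slice 2 gives equal weights in $F$. The same argument with Slice 2 as the reference then covers $v=1$. Since the policy is uncoupled, there are numbers $\zeta_v(U)>0$ such that slice $v$ in configuration $U$ always uses the weights
$$w_u=\zeta_v(U)\,\frac{s^v\xi_u}{\|\boldsymbol X(U)\|}.$$

*Step 3: protection.* Suppose the slices are in configurations $(U_v)$. By (12), protection of slice $v$ reads
$$\sum_{v'}s^{v'}\zeta_{v'}(U_{v'})\cos\theta(\boldsymbol X(U_v),\boldsymbol X(U_{v'}))\le\zeta_v(U_v).$$
Take all $U_v=U$. Then an average of the $\zeta_v(U)$ with positive coefficients is at most their minimum, so they have a common value $\zeta(U)$. Next put Slice 1 in $U$ and all others in $U'$. Since $s^1<1$, we get
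$$\zeta(U)\ge\zeta(U')\cos\theta(\boldsymbol X(U),\boldsymbol X(U'))\quad\text{for all }U,U'.\tag{14}$$

*Step 4: $\zeta$ is constant.* Fix $U$ and $U'$. For $0\le k\le n$, let $W_k$ consist of $n-k$ copies of $U$ and $k$ copies of $U'$. By (14), configurations with parallel loads have the same $\zeta$. So $\zeta(W_0)=\zeta(U)$ and $\zeta(W_n)=\zeta(U')$.

The segment $\boldsymbol z(t)=(1-t)\boldsymbol X(U)+t\boldsymbol X(U')$, $t\in[0,1]$, avoids the origin. Hence $\boldsymbol z(t)/\|\boldsymbol z(t)\|$ is Lipschitz, with some constant $\Lambda$. Since $\boldsymbol X(W_k)=n\boldsymbol z(k/n)$, the cosine of the angle between consecutive loads is at least $1-\Lambda^2/(2n^2)$. For large $n$, applying (14) $n$ times gives
$$\zeta(U)\ge\zeta(U')\Big(1-\frac{\Lambda^2}{2n^2}\Big)^n .$$
Letting $n\to\infty$ yields $\zeta(U)\ge\zeta(U')$. By symmetry $\zeta$ is constant, so the weights are a common multiple of (1). □

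### C. Proof of Proposition 1

Let $\beta=\alpha-1$, so that $r_u^{-\beta}=\xi_u^\alpha f_u^{-\beta}$. For any set of users with positive weights, Hölder's inequality gives
$$\Big(\sum_uw_u\Big)^\alpha\le\Big(\sum_uw_u^\alpha f_u^{-\beta}\Big)\Big(\sum_uf_u\Big)^\beta,$$
with equality when $f_u$ is proportional to $w_u$.

Applying this to $\mathcal U^v_b$ with $w_u=\xi_u$ shows that the best static cost of slice $v$ is $\|\boldsymbol X^v\|_\alpha^\alpha/(s^v)^\beta$. Now apply it to $\mathcal U_b$ with $w_u=a_v\xi_u$, where $a_v=s^v/\|\boldsymbol X^v\|_\alpha$. This shows that our allocation minimizes the sum of the active slices' costs weighted by $a_v^\alpha$, so it is Pareto optimal.

The vector $\boldsymbol y=\sum_{v\text{ active}}a_v\boldsymbol X^v$ has $\|\boldsymbol y\|_\alpha\le1$ by the triangle inequality. By Hölder's inequality again, the cost of an active slice $v$ is
$$a_v^{-\beta}\sum_bX^v_by_b^\beta\le a_v^{-\beta}\|\boldsymbol X^v\|_\alpha\|\boldsymbol y\|_\alpha^\beta\le\frac{\|\boldsymbol X^v\|_\alpha^\alpha}{(s^v)^\beta}.\qquad\square$$

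### D. Proof of Theorem 3

Taking expectations in Lemma 1 gives Eq. (9). It also shows that for every positive $\boldsymbol a$, every policy satisfies
$$\sum_va_v^2\,\mathbb E[D_v]\ge\boldsymbol a^T\boldsymbol K\boldsymbol a,\tag{15}$$
with equality for $\mathrm{SQ}(\boldsymbol a)$. Hence each vector (9) is Pareto optimal.

Let $\boldsymbol P=\mathrm{diag}(\rho^vd_v)$. If some policy meets the targets, then $\boldsymbol a^T\boldsymbol K\boldsymbol a\le\boldsymbol a^T\boldsymbol P\boldsymbol a$ for positive $\boldsymbol a$, and by continuity for nonnegative $\boldsymbol a$. Since $\boldsymbol K$ has nonnegative entries, $\boldsymbol a^T\boldsymbol K\boldsymbol a\le|\boldsymbol a|^T\boldsymbol K|\boldsymbol a|$ for every real $\boldsymbol a$. This proves (8).

Conversely, assume (8). Then $\boldsymbol P$ is invertible, because $K_{vv}>0$. As $\boldsymbol K$ is symmetric, it splits into irreducible diagonal blocks. On each block take a positive Perron vector of $\boldsymbol P^{-1}\boldsymbol K$, so that $\boldsymbol K\boldsymbol a=\lambda\boldsymbol P\boldsymbol a$ there. By (8), $\lambda\le1$. Concatenating these vectors gives a positive $\boldsymbol a$ with $d_v(\boldsymbol a)\le d_v$ for all $v$. It follows also that every Pareto optimal vector has the form (9).

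For Poisson traffic, let $\boldsymbol W$ be the matrix with columns $\rho^v\boldsymbol x^v$. Independence and $\mathrm{Var}(X^v_b)=\rho^v_b\delta^v_b$ give
$$\boldsymbol K=\boldsymbol W^T\boldsymbol W+\mathrm{diag}(\rho^v\langle\tilde{\boldsymbol\rho}^v,\boldsymbol\delta^v\rangle).$$
So (8) reads $\boldsymbol W^T\boldsymbol W\preceq\boldsymbol Q$, where $\boldsymbol Q=\mathrm{diag}(\rho^v(d_v-\langle\tilde{\boldsymbol\rho}^v,\boldsymbol\delta^v\rangle))$. The columns of $\boldsymbol W$ are nonzero, so $\boldsymbol Q$ must have a positive diagonal. The inequality then says that $\boldsymbol W\boldsymbol Q^{-1/2}$ has operator norm at most 1. This is equivalent to $\boldsymbol W\boldsymbol Q^{-1}\boldsymbol W^T\preceq\boldsymbol I$, which is (10). □

### E. Proof of Theorem 4

We first check the bound on $\kappa$. The function $(1+t)(1-e^{-t})/t$ tends to 1 at $0$ and at $\infty$. Its only critical point is the positive root of $e^t=1+t+t^2$, which exceeds $1.79$. There its value is $1+t/(1+t+t^2)<1.3$.

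Scaling all peak rates of one slice by a constant leaves the NCS fractions unchanged. It scales that slice's BTD by the same factor for every allocation, and only reparametrizes the family $\mathrm{SQ}(\boldsymbol a)$. We may thus assume $\underline c^v=1$, so that $\xi_u\in[1/H,1]$ and $m_v=\mathbb E\|\boldsymbol X^v\|$.

The main task is to control the norm seen by a typical user, and its reciprocal, uniformly in $B$. We use the following result.

*Self-bounding inequality* [14, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables $Y_1,\dots,Y_n$. Suppose there are functions $Z_i$ of $(Y_j:j\ne i)$ such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then for all real $\lambda$,
$$\log\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le(e^\lambda-\lambda-1)\,\mathbb EZ .$$

**Lemma 2.** *Let $\boldsymbol z_0$ be a fixed nonnegative vector, $Z=\|\boldsymbol X^v+\boldsymbol z_0\|$ and $A=\mathbb EZ$. Then for all integers $k\ge1$,*
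$$\mathbb E\frac1{Z+1}\le\frac{1-e^{-A}}A,\qquad\mathbb E\frac1{(Z+1)\cdots(Z+k)}\le\frac1{A^k}.$$

*Proof.* For $n>\rho^v$, let $\boldsymbol Y_1,\dots,\boldsymbol Y_n$ be independent. Each is distributed as $(C^v_b)^{-1/2}\boldsymbol e_b$ with probability $\rho^v_b/n$ for each $b$, and is zero otherwise. Put $\boldsymbol S=\boldsymbol z_0+\sum_i\boldsymbol Y_i$.

The vectors are nonnegative and $\|\boldsymbol Y_i\|\le1$, so $0\le\|\boldsymbol S\|-\|\boldsymbol S-\boldsymbol Y_i\|\le1$. If $\boldsymbol S\ne\boldsymbol0$, then $\|\boldsymbol S-\boldsymbol Y_i\|\ge\langle\boldsymbol S-\boldsymbol Y_i,\boldsymbol S\rangle/\|\boldsymbol S\|$. Hence
$$\sum_i\big(\|\boldsymbol S\|-\|\boldsymbol S-\boldsymbol Y_i\|\big)\le\frac{\langle\boldsymbol S-\boldsymbol z_0,\boldsymbol S\rangle}{\|\boldsymbol S\|}\le\|\boldsymbol S\|.$$
If $\boldsymbol S=\boldsymbol0$, the sum is zero. The self-bounding inequality with $e^\lambda=\tau\in(0,1]$ now gives $\mathbb E\,\tau^{\|\boldsymbol S\|}\le e^{-(1-\tau)\mathbb E\|\boldsymbol S\|}$.

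The number of nonzero $\boldsymbol Y_i$ is Binomial$(n,\rho^v/n)$. So as $n\to\infty$, $\|\boldsymbol S\|$ converges in distribution to $Z$ and has bounded second moments. Therefore $\mathbb E\,\tau^Z\le e^{-(1-\tau)A}$. By the beta integral,
$$\mathbb E\frac1{(Z+1)\cdots(Z+k)}=\int_0^1\mathbb E[\tau^Z]\frac{(1-\tau)^{k-1}}{(k-1)!}\,d\tau\le\int_0^1e^{-At}\frac{t^{k-1}}{(k-1)!}\,dt.$$
The last integral equals $(1-e^{-A})/A$ for $k=1$, and is at most $A^{-k}$ for all $k$. □

**Lemma 3.** *Let $z\in[1/H,1]$, $Z=\|\boldsymbol X^v+z\boldsymbol e_b\|$ and $\gamma=1+\frac1{2m}+\frac{9H}{2m^2}$. Then*
$$\mathbb EZ\le1+m_v,\qquad\mathbb E\frac1Z\le\frac\Gamma{1+m_v},\qquad\frac{\mathbb EZ}{m_v}+m_v\,\mathbb E\frac1Z\le2\gamma.\tag{16}$$

*Proof.* Let $L=\|\boldsymbol X^v\|$. Since $L\le Z\le L+1$, the mean $A=\mathbb EZ$ lies in $[m_v,m_v+1]$. This gives the first bound.

Next, $Z\ge\sqrt{L^2+H^{-2}}\ge(1+L)/\sqrt{1+H^2}$ by Cauchy–Schwarz. Lemma 2 with $\boldsymbol z_0=\boldsymbol0$ gives
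$$\mathbb E\frac1Z\le\sqrt{1+H^2}\,\frac{1-e^{-m_v}}{m_v}\le\frac{\kappa\sqrt{1+H^2}}{1+m_v}.$$
We also have the identity
$$\frac1Z=\frac1{Z+1}+\frac1{(Z+1)(Z+2)}+\frac{2(1+3/Z)}{(Z+1)(Z+2)(Z+3)}.$$
Here $2(1+3/Z)\le8H$, because $Z\ge1/H$. Lemma 2 with $\boldsymbol z_0=z\boldsymbol e_b$ gives
$$\mathbb E\frac1Z\le\frac1A+\frac1{A^2}+\frac{8H}{A^3}.\tag{17}$$
As $A\ge m_v\ge m$, these two estimates of $\mathbb E[1/Z]$ prove the second bound.

Finally, $A/m_v+m_v/A=2+(A-m_v)^2/(Am_v)\le2+m_v^{-2}$. With (17), this bounds the third expression in (16) by $2+1/m_v+9H/m_v^2\le2\gamma$. □

We now compute the mean BTD. The Mecke formula [15, Theorem 4.1] says that a Poisson process $\Phi$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{\omega\in\Phi}h(\omega,\Phi)=\int\mathbb E\,h(\omega,\Phi+\delta_\omega)\,\nu(d\omega)\qquad\text{for }h\ge0,$$
where $\Phi+\delta_\omega$ is $\Phi$ with a point added at $\omega$. Apply this to the users of slice $v$. With $\mu^v_b=\mathbb EX^v_b$ and $0/0=0$, we get
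$$\mathbb E\big[X^v_b\|\boldsymbol X^v\|\big]=\mu^v_bp^v_b,\qquad\mathbb E\big[X^v_b/\|\boldsymbol X^v\|\big]=\mu^v_bq^v_b,$$
where, for an independent copy $\xi$ of $(C^v_b)^{-1/2}$,
$$p^v_b=\frac{\mathbb E[\xi\,\|\boldsymbol X^v+\xi\boldsymbol e_b\|]}{\mathbb E\xi},\qquad q^v_b=\frac{\mathbb E[\xi/\|\boldsymbol X^v+\xi\boldsymbol e_b\|]}{\mathbb E\xi}.$$
These are averages of $\mathbb EZ$ and $\mathbb E[1/Z]$ over $z$, under the same law. So (16) holds with $p^v_b$ and $q^v_b$ in their places. Also $p^v_bq^v_b\ge1$ by Cauchy–Schwarz. By (13) and the independence of the slices,
$$\mathbb E[D_v^{NCS}]=K_{vv}+\sum_{v'\ne v}\frac{s^{v'}}{s^v}\sum_b\mu^v_b\mu^{v'}_b\,p^v_bq^{v'}_b.\tag{18}$$
For comparison, Eq. (9) reads
$$\rho^vd_v(\boldsymbol a)=K_{vv}+\sum_{v'\ne v}\frac{a_{v'}}{a_v}\sum_b\mu^v_b\mu^{v'}_b.\tag{19}$$

*Part (i).* From (16) and $p^v_bq^v_b\ge1$,
$$\frac{p^v_b}{1+m_v}\in[\Gamma^{-1},1],\qquad(1+m_v)\,q^v_b\in[1,\Gamma].$$
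With $a_v=s^v/(1+m_v)$, each term of (18) is therefore within a factor $\Gamma$ of the matching term of (19).

*Part (ii).* Take $\boldsymbol a$ from Theorem 3, choose $s^v$ proportional to $a_v(1+m_v)$, and apply (i). Note that $m_v$ does not depend on the shares, and that $d_v(\boldsymbol a)$ is unchanged when $\boldsymbol a$ is scaled.

*Part (iii).* By (15), the loss is at most $t$ whenever some positive $\boldsymbol a$ satisfies
$$\sum_va_v^2\,\mathbb E[D_v^{NCS}]\le t\,\boldsymbol a^T\boldsymbol K\boldsymbol a .$$
Part (i) gives this with $t=\Gamma$.

For $t=\gamma^2$, take instead $a_v=s^v/m_v$. Write $z^v_b=a_v\mu^v_b$, $\bar p^v_b=p^v_b/m_v$ and $\bar q^v_b=m_vq^v_b$. Then $\bar p^v_b+\bar q^v_b\le2\gamma$ and $\bar p^v_b\bar q^v_b\ge1$. By (18) and (19),
$$\begin{aligned}\sum_va_v^2\,\mathbb E[D_v^{NCS}]-\boldsymbol a^T\boldsymbol K\boldsymbol a&=\sum_b\sum_{v\ne v'}z^v_bz^{v'}_b(\bar p^v_b\bar q^{v'}_b-1)\\&\le\sum_b\Big[\Big(\sum_vz^v_b\bar p^v_b\Big)\Big(\sum_vz^v_b\bar q^v_b\Big)-\Big(\sum_vz^v_b\Big)^2\Big]\\&\le(\gamma^2-1)\sum_b\Big(\sum_vz^v_b\Big)^2.\end{aligned}$$
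The first inequality adds the nonnegative terms with $v=v'$. The second is the arithmetic–geometric mean inequality. The last sum equals $\|\mathbb E\sum_va_v\boldsymbol X^v\|^2$, which is at most $\boldsymbol a^T\boldsymbol K\boldsymbol a$ by Jensen's inequality. This completes the proof. □

*Remark.* For SCPF with unit peak rates, Eq. (18) holds with $p^v_b=1+\rho^v$ and $q^v_b=(1-e^{-\rho^v})/\rho^v$. This is the formula of [1, Theorem 1]. The argument for (i), with $a_v=s^v/(1+\rho^v)$, then places SCPF within a factor $\kappa$ of the Pareto boundary.

### F. Proof of Theorem 5

Take one base station and $V$ independent, identically distributed slices, each with share $1/V$ and load $\rho$. Let $X$ be distributed as the rate-adjusted load of one slice, and put $r=\mathbb E[X^2]/(\mathbb EX)^2$.

A slice holding a fraction $F_v$ of the base station has $D_v\ge(X^v)^2/F_v$. Protection therefore requires $F_v\ge1/V$ for each active slice. When all slices are active, this forces $F_v=1/V$ and $D_v=V(X^v)^2$. By independence, every policy that is protective in every state has
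$$\mathbb E[D_v]\ge(1-e^{-\rho})^{V-1}\,V\,\mathbb E[X^2].$$
On the other hand, $\mathrm{SQ}(\boldsymbol1)$ has $\mathbb E[D_v]=\mathbb E[X^2]+(V-1)(\mathbb EX)^2$ for every $v$. So the efficiency loss is at least
$$(1-e^{-\rho})^{V-1}\frac{Vr}{r+V-1}.\tag{20}$$

For the first claim, take unit peak rates, $\rho=m$ and $V=\lceil m\rceil$. Then $m_v=m$ and $r=1+1/m$, so (20) equals
$$(1-e^{-m})^{V-1}\,\frac{1+1/m}{1+1/(Vm)}=1+\frac1m-O(m^{-2}).$$

For the second claim, take $V=H$ and $\rho=\ln H$. Let the peak rate be 1 with probability $1/H$, and $H^2$ otherwise. Then $\mathbb E\xi\le2/H$ and $\mathbb E\xi^2\ge1/H$, so
$$r=1+\frac{\mathbb E\xi^2}{\rho(\mathbb E\xi)^2}\ge\frac H{4\ln H}.$$
The first factor in (20) is $(1-1/H)^{H-1}\ge1/e$. The second is at least $\min\{V,r\}/2\ge H/(8\ln H)$. □
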